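# A Direct Proof of the ϵ-Optimal Stopping Time Bound for Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murthy, Bhandari and Pal showed that an elitist genetic algorithm with population size $M$, binary strings of length $L$ and mutation probability $0<q\le 1/2$ finds an optimal string in $n$ iterations with probability at least $1-(1-q^L)^{Mn}$. Their pessimistic ϵ-optimal stopping time follows from this bound. In this article the bound is proved, for arbitrary selection and crossover, by regarding mutation as overwriting. The proof is a check on one bit followed by the product rule for independent events. Their optimistic stopping time is shown by an example to be incorrect as stated. Its consequence, that fewer than $2^L$ strings suffice for large $L$, is recovered for proportional selection and single point crossover with fixed $M$ and ϵ. This assumes that the strings within distance $d\le\theta L$ of the optimum, for a fixed $\theta<1/2$, are fitter than all others, that one of them is present initially, and that $q=d/L$.

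## 1. Introduction

A genetic algorithm (GA) searches for a maximum of a fitness function by repeatedly applying selection, crossover and mutation to a population of strings. In the elitist model (EGA), the best fitness value found is never lost. Since the search is random, a rule for stopping it can offer only a probabilistic guarantee.

Rudolph [9] and Bhandari et al. [2] proved the convergence of elitist GAs using Markov chains. Aytug and Koehler [1] bounded the number of iterations needed to see an optimal string with a given confidence, and Greenhalgh and Marshall [5] obtained such bounds by considering mutation alone. Murthy et al. [7] defined the ϵ-optimal stopping time of an EGA and derived it from their main theorem (Theorem 5 of [7]), the bound stated in the abstract. Their proof identifies a worst population, sums over mating pools and crossover outcomes, and iterates an estimate for the transition probabilities.

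The simplest earlier proof known to us is that of Doerr [3, Section 4.3.1], which follows Droste et al. [4]. It is stated for algorithms based on mutation but applies equally with crossover. Whatever the history, each offspring is optimal with conditional probability at least $q^L$. These estimates for dependent trials are then chained to give domination by a geometric distribution.

In this paper that comparison is dispensed with. The $Mn$ independent trials suggested by the formula are exhibited inside the algorithm itself. The device used is not new. Writing bit flips as random overwriting is standard in the analysis of Boolean functions [8], and splitting off a part of a transition that ignores the current state goes back to Doeblin (see [6]). Sudholt [10, proof of Theorem 6] couples the mutations of two runs in the same way to bound a mixing time. Our contribution is to apply the device to the theorem of [7].

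The algorithm is described in the next section. Section 3 contains the whole proof of the main theorem. Section 4 deduces the stopping time and shows that it is exact in the worst case. Section 5 deals with the optimistic stopping time.

## 2. Basic Principles of Genetic Algorithms

Let $fit$ be a positive function on $\{0,1\}^L$ with maximum value $F_1$. A string is *optimal* if its fitness is $F_1$. A population is a list of $M$ strings. One iteration consists of the following steps.

**EGA:**

1. Selection and crossover produce $M$ *intermediate strings* from the current population.
2. Each bit of each intermediate string is flipped with probability $q$, independently of the other flips and of the past. The resulting strings are the *offspring*.
3. If all the offspring are less fit than a best string of the current population, that string replaces a worst offspring. The offspring then form the new population.

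Let $g_n$ be the largest fitness in the population after $n$ iterations, and let $P_n=\Pr(g_n=F_1)$. By step 3, $g_n$ is the largest fitness among the initial strings and the $Mn$ offspring produced so far.

Step 1 is arbitrary unless we refer to the *standard operators*, for which $M$ is even and $L\ge2$. These make $M$ independent draws from the population, with probabilities proportional to fitness, and pair the drawn strings uniformly at random. Each pair independently, with a fixed probability $p\in[0,1]$, exchanges the segments following a random cut point.

## 3. Convergence of Genetic Algorithms

Theorem 5 of [7] is the case $k=1$ of the following statement.

**Theorem 1.** *Let $0<q\le1/2$, and let the fitness function have $k$ optimal strings. For any selection, any crossover, any initial population and any $n\ge1$,*

$$P_n\ \ge\ 1-(1-kq^L)^{Mn}. \tag{1}$$

**Proof:** Mutate each bit by a fresh, independent instruction: "write 0" with probability $q$, "write 1" with probability $q$, and "do nothing" otherwise. Whatever its value, the bit changes with probability $q$, so this is the same algorithm.

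The first $n$ iterations use $Mn$ independent words of $L$ instructions. Each word spells out an optimal string with probability $kq^L$. Such a word produces that string, whatever it is written over, and step 3 retains its fitness. Hence $g_n<F_1$ only if none of the words spells out an optimal string, an event of probability $(1-kq^L)^{Mn}$. □

**Remarks:**

1. It follows that $P_n\to1$, which is the convergence theorem (Theorem 1) of [7].
2. For $q=1/2$ every bit is overwritten. Equality then holds in (1) whenever the initial population contains no optimal string.
3. For $1/2<q<1$, mutation amounts to complementing the string and then mutating with probability $1-q$. The complementation can be included in step 1, so (1) holds with $1-q$ in place of $q$.

## 4. Optimal Stopping Time

### 4.1. Upper bound

**Definition 1** ([7]). Let $0<\epsilon<1$. A positive integer $N$ is an *ϵ-optimal stopping time* if the expectation $\mathcal E(g_n)$ is at least $(1-\epsilon)F_1$ for every $n\ge N$ and every initial population.

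**Corollary 1.** *Let $0<q\le1/2$. For any positive fitness function, any selection and any crossover, $\lceil N_{pes}\rceil$ is an ϵ-optimal stopping time, where*

$$N_{pes}=\frac{\ln\epsilon}{M\ln(1-q^L)}. \tag{2}$$

**Proof:** If $n\ge N_{pes}$, then $(1-q^L)^{Mn}\le\epsilon$. Since $g_n>0$ and $k\ge1$, Theorem 1 gives $\mathcal E(g_n)\ge F_1P_n\ge(1-\epsilon)F_1$. □

### 4.2. Minimal stopping time in the worst case

The minimal ϵ-optimal stopping time is left undetermined in [7]. The words of instructions also give its worst case value. We use a deceptive function, in the spirit of Example 1 of [7] and the trap function of [4].

**Theorem 2.** *Consider the standard operators with $0<q\le1/2$. For any $L$, $M$, $p$ and ϵ as above, there is a fitness function with one optimal string whose smallest ϵ-optimal stopping time is $\lceil N_{pes}\rceil$.*

**Proof:** Put $n=\lceil N_{pes}\rceil-1$. If $n=0$, Corollary 1 suffices. Otherwise take $K>1$, and give fitness $K^2$ to $11\ldots1$, fitness $K$ to $00\ldots0$, and fitness 1 to all other strings. Start from $M$ copies of $00\ldots0$.

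Until the optimum appears, the population contains $00\ldots0$ by step 3, so each draw selects a different string with probability at most $M/K$. The probability that such a draw occurs in the first $n$ iterations, before the optimum has appeared, is therefore at most $nM^2/K$.

In the absence of such a draw, all intermediate strings equal $00\ldots0$ until the optimum appears. It can then appear only through a word that spells out $11\ldots1$. Consequently

$$\frac{\mathcal E(g_n)}{F_1}\ \le\ P_n+\frac1K\ \le\ 1-(1-q^L)^{Mn}+\frac{nM^2+1}{K}.$$

Since $n<N_{pes}$, we have $(1-q^L)^{Mn}>\epsilon$, and the right side is less than $1-\epsilon$ for large $K$. Thus no positive integer $N\le n$ is an ϵ-optimal stopping time. Corollary 1 completes the proof. □

## 5. Mutation Probability and Optimistic Stopping Time

A smaller stopping time is proposed in [7] under the following conditions. Distance means Hamming distance, and $d$ is an integer with $1\le d\le L/2$.

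**Assumption.** There is a unique optimal string $S^*$. Every string within distance $d$ of $S^*$ is fitter than every string at distance greater than $d$. The initial population contains a string within distance $d$ of $S^*$.

Write $r=q^d(1-q)^{L-d}$. Section 5 of [7] asserts that

$$P_n\ \ge\ 1-(1-r)^{Mn}, \tag{3}$$

and obtains from it, with $q=d/L$, the stopping time $N_{op}=\ln\epsilon/(M\ln(1-r))$. However, the Assumption guarantees only one string near $S^*$, whereas (3) treats all $M$ intermediate strings as being near it. Both assertions can fail.

**Example 1.** Take the standard operators with $L\ge13$, $M=2L$, $d=1$, $q=1/L$ and $\epsilon=1/2$. Give fitness $L$ to $S^*=11\ldots1$, fitness 2 to its neighbours, and fitness 1 to all other strings. Start from one copy of $011\ldots1$ and $M-1$ copies of $00\ldots0$. The Assumption holds.

Since $r\ge1/(eL)$, we have $(1-r)^M\le e^{-2/e}<1/2$. Thus (3) asserts that $P_1>1/2$. Also $N_{op}<1$, so one iteration should give $\mathcal E(g_1)\ge F_1/2$.

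The expected number of draws of $011\ldots1$ is $2M/(M+1)<2$. Each such draw enters one pair, so the expected number of intermediate strings other than $00\ldots0$ is less than 4. All of them begin with 0, so each mutates to $S^*$ with probability at most $q$. A copy of $00\ldots0$ does so with probability $q^L$. Hence $P_1\le4q+Mq^L$, and

$$P_1\ \le\ \frac{\mathcal E(g_1)}{F_1}\ \le\ P_1+\frac2L\ \le\ \frac6L+2L^{1-L}\ <\ \frac12 .$$

The conclusion that [7] draws from (3), that fewer than $2^L$ strings need be searched, nevertheless holds for the standard operators. It follows from the familiar argument of waiting for a best string to be selected and suitably mutated.

**Theorem 3.** *Under the Assumption, with the standard operators and $0<q\le1/2$,*

$$P_n\ \ge\ 1-\left(1-\frac r{M^2}\right)^{Mn/2}. \tag{4}$$

*Hence $\mathcal E(g_n)\ge(1-\epsilon)F_1$ for all $n\ge N=\lceil(2M/r)\ln(1/\epsilon)\rceil$. If $M$, ϵ and $\theta<1/2$ are fixed, $d\le\theta L$ and $q=d/L$, then the number $M(N+1)$ of strings searched is less than $2^L$ for all sufficiently large $L$.*

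**Proof:** Condition on the history up to the start of an iteration, and let $T$ be a best string of the current population. By step 3 and the Assumption, its distance $h$ from $S^*$ is at most $d$.

Each pair equals $(T,T)$ with probability at least $1/M^2$. Crossover leaves such a pair unchanged. Its first member then mutates to $S^*$ with probability $q^h(1-q)^{L-h}$, which is at least $r$ because $q\le1-q$. The $M/2$ pairs are drawn and processed independently, so the iteration fails to produce $S^*$ with conditional probability at most $(1-r/M^2)^{M/2}$. Multiplying over $n$ iterations gives (4).

For $n\ge N$ it follows that $1-P_n\le e^{-nr/(2M)}\le\epsilon$, and so $\mathcal E(g_n)\ge(1-\epsilon)F_1$.

Finally, let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$. For $q=d/L\le\theta$ we have $1/r=2^{LH(d/L)}\le2^{LH(\theta)}$. Therefore

$$M(N+1)\ \le\ 2M^2\,2^{LH(\theta)}\ln(1/\epsilon)+2M,$$

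which is less than $2^L$ for large $L$, since $H(\theta)<1$. □

## 6. Conclusions and Discussion

The main theorem of [7] and its stopping time have been proved from the definition of the algorithm, for arbitrary selection and crossover and any number of optimal strings. The fitness classes, the worst population, the sums over mating pools and the induction on transition probabilities are all unnecessary.

The argument of [3, 4] is already very short, and the gain over it lies in the steps required rather than in the number of lines. That argument bounds a mutation probability over all possible parents, conditions on the history, and chains the resulting estimates. In the proof of Theorem 1, one observation about a single bit replaces these steps. The trials are then independent, their success probability is exact, and the only inequality is an inclusion of one event in another.

The optimistic bound (3) cannot be proved, since it is false. Theorem 3 preserves its asymptotic consequence for the standard operators, but is much weaker numerically. For $L=80$, $M=50$, $d=1$ and $\epsilon=0.1$ it gives about $5\times10^4$ iterations, where [7] reports 10. We do not claim that its dependence on $M$ is best possible.
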